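\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathpazo}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Alternating projections, Douglas--Rachford and Dykstra:\\
the three rates of projection methods at a tangency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

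\begin{abstract}\noindent
Bauschke, Dao, Noll and Phan showed that, for the real axis and the epigraph of
$|x|^p/p$ with $p>2$, alternating projections converge like $n^{-1/(2p-2)}$ and
the Douglas--Rachford algorithm like $n^{-1/(p-2)}$. We ask which other rates a
projection method can have at such a tangency.

We consider all methods with constant coefficients and finite memory that work
under the usual constraint qualifications. Those that project once onto each set
per iteration fall into exactly three classes, each with its own exponent: the two
above, and $1/(2p-1)$, which belongs to Dykstra's algorithm. The fastest class
consists precisely of the methods that extend to splitting methods for monotone
operators. A method in any class but that of alternating projections diverges on
every inconsistent problem. With any number of projections per iteration, no
stable method improves on the Douglas--Rachford exponent. The results hold in
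every finite dimension.
\end{abstract}

\section{Introduction}

\subsection*{A class of algorithms}

Let $A$ and $B$ be nonempty closed convex subsets of a Euclidean space $X$, with
projectors $P_A$ and $P_B$. The method of alternating projections (MAP) iterates
$P_BP_A$, and the Douglas--Rachford algorithm (DRA) iterates
$\Id-P_A+P_B(2P_A-\Id)$. Their relaxed, inertial and primal--dual variants, as
well as Dykstra's algorithm, all follow one pattern. They store finitely many
vectors, project fixed linear combinations of what has been computed so far, and
update the stored vectors linearly.

To formalize this, we let real matrices act on tuples of vectors in the usual
way, and we write $\one=(1,\dots,1)^\top$.

\begin{definition}[stationary method]
A \emph{stationary method} is given by a list $S_1,\dots,S_N$ of the symbols $A$
and $B$, both occurring, and by real matrices $M,K,D,L$, with $L$ strictly lower
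triangular. From a state $z_0\in X^m$ it generates the \emph{orbit}
\begin{equation}\label{e:method}
u_n=Dz_n-Lg_n,\qquad y_n^i=P_{S_i}u_n^i,\qquad g_n=u_n-y_n,\qquad
z_{n+1}=Mz_n-Kg_n .
\end{equation}
We require that $Me=e$ and $De=\one$ for some
$e\in\RR^m$.\footnote{This says that the method commutes with translations. It can
always be arranged by storing the origin as an additional constant vector.}
The method is \emph{frugal} if $N=2$. We then write $a_n\in A$ and $b_n\in B$ for
the two projections, which may be computed in either order.
\end{definition}

\begin{definition}[admissible method]
A stationary method is \emph{admissible} if the following holds for every $X$.
Whenever $\ri A\cap\ri B\neq\varnothing$, or $A$ and $B$ are intersecting
polyhedra, every orbit converges and the $N$ sequences $(y_n^i)_n$ have a common
limit.
\end{definition}

Thus an admissible method is only asked to solve well-posed problems. It need not
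be nonexpansive or Fej\'er monotone in any norm. We apply it to a problem for which
the constraint qualification fails. Throughout, $Y\neq\{0\}$ is a Euclidean space,
$p>1$, and the \emph{tangent problem} is
\begin{equation}\label{e:problem}
\boxed{\begin{gathered}
X=Y\times\RR,\qquad A=Y\times\{0\},\qquad B=\epi f,\\
f\colon Y\to\RR\text{ is convex and } f(x)\asymp\|x\|^p\text{ as }x\to0 .
\end{gathered}}
\end{equation}
Here $\asymp$ means that each side is at most a constant times the other. If
$p=2$, we also assume that $f$ is $C^2$ near $0$. The only solution is $0$. By
\emph{linear} convergence we mean an error $O(\theta^n)$ with $\theta<1$.

\begin{fact}[Bauschke--Dao--Noll--Phan]\label{f:BDNP}
{\rm(See \cite[Sections~4 and~5]{BDNP}.)}
Let $Y=\RR$ and $f=|\cdot|^p/p$, and start at $(x_0,0)$ with $x_0>0$. The first
coordinates of the MAP iterates are of order $n^{-1/(2p-2)}$. Those of the DRA
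iterates are of order $n^{-1/(p-2)}$ if $p>2$, and converge at least linearly if
$p\leq2$.
\end{fact}

\subsection*{Goal and contributions}

The two exponents in Fact~\ref{f:BDNP} are far apart, and there are many methods
besides MAP and DRA. \emph{Which exponents can a projection method have on the
tangent problem? What gives DRA its advantage, and can another method do better?}
For frugal methods with any amount of memory, our answer is the following.

\begin{theorem}[three rates]\label{t:main}
Every admissible frugal method is of exactly one of three types, determined by its
coefficients alone. On the tangent problem, there is a nonempty open set of
starting states for which $\|b_n\|$ behaves as follows.
\begin{center}\rm
\begin{tabular}{@{}l|ll@{}}\toprule
type & $1<p\leq2$ & $p>2$\\ \midrule
DRA & linear convergence & $\asymp n^{-1/(p-2)}$\\
MAP & $\asymp n^{-1/(2p-2)}$ & $\asymp n^{-1/(2p-2)}$\\
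Dykstra & $\asymp n^{-1/(2p-1)}$ & $\asymp n^{-1/(2p-1)}$\\ \bottomrule
\end{tabular}
\end{center}
Moreover:
\begin{enumerate}
\item For the MAP and DRA types, every bounded orbit with $b_n\to0$ has the stated
rate, unless $b_n\to0$ linearly.
\item For the Dykstra type, every orbit with $b_n\to0$ that starts outside a certain
proper linear subspace has the stated rate and is unbounded.
\item The method is of DRA type if and only if replacing the projectors by
resolvents turns it into a splitting method (Definition~\ref{d:split}).
\item If the method has a bounded orbit for some pair of disjoint sets, then it is
of MAP type.
\end{enumerate}
\end{theorem}

So relaxation, inertia and memory produce no exponent between those of MAP and DRA.
By (iv), any frugal modification of DRA that keeps the iterates bounded on
inconsistent problems falls back to the exponent of MAP.

We also give best case estimates for any number of projections per iteration
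(Theorem~\ref{t:best}). No stable admissible method beats the exponent of DRA. If
its iterates themselves converge to solutions, it does not even beat the exponent
of MAP.

Earlier rate results concern particular algorithms. Besides \cite{BDNP}, exact
rates for MAP are found in \cite{OSW}. Upper bounds under H\"olderian and more
general error bounds are given in \cite{BLY,BLT,LL}, and rates for Dykstra's
algorithm under a relative interior condition in \cite{WP}. The idea of classifying
all frugal schemes is due to Ryu \cite{Ryu}, who characterized DRA among the
resolvent splittings without extra memory; see also \cite{MBG}. In that work the
splitting property is a hypothesis, whereas here it turns out to be equivalent to a
rate. We treat an algorithm as a linear system in feedback with its oracles, as in
\cite{LRP}. Our asymptotic analysis builds on the observation in \cite{BDNP} that
MAP and DRA take proximal steps for $f$ with different step sizes.

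\subsection*{Organization}

Section~\ref{s:aux} contains the tools, and Section~\ref{s:best} the best case
estimates. In Section~\ref{s:frugal} we define the three types and prove
Theorem~\ref{t:main}(iii)--(iv). The rest of Theorem~\ref{t:main} is proved in
Sections~\ref{s:map}--\ref{s:dyk}, one type at a time. For standard convex analysis
we refer to \cite{BC}.

\section{Auxiliary results}\label{s:aux}

The letter $C$ denotes positive constants that may change from line to line. They
never depend on $n$, and they depend on the starting state only when one orbit has
been fixed. The next two facts are of a kind familiar from stability theory. Their
proofs are in Appendix~\ref{a:proofs}.

\begin{fact}[Lyapunov function]\label{f:lyap}
Let $F$ be a Lipschitz, positively homogeneous self-map of a Euclidean space such
that $F^nw\to0$ for every $w$. Then there are a continuous function $V$ and
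$\theta\in\left]0,1\right[$ such that, for all $w$ and $d$,
\[
\|w\|\leq V(w)\leq C\|w\|\qquad\text{and}\qquad V(Fw+d)\leq\theta V(w)+C\|d\| .
\]
\end{fact}

We call $V$ a \emph{Lyapunov function} for $F$. If $w_{n+1}=Fw_n+d_n$, it follows
that $\|w_n\|\leq C(\|w_0\|+\max_{j<n}\|d_j\|)$, and that $d_n\to0$ implies
$w_n\to0$. The fact applies in particular to linear maps of spectral radius less
than $1$. When we use several Lyapunov functions, we take a common $\theta$.

\begin{fact}[dichotomy]\label{f:cone}
Let $\theta\in\left]0,1\right[$. For nonnegative $\alpha_n,\beta_n,\ve_n$, consider
\begin{equation}\label{e:cone}
|\alpha_{n+1}-\alpha_n|\leq\ve_n(\alpha_n+\beta_n),\qquad
\beta_{n+1}\leq\theta\beta_n+\ve_n(\alpha_n+\beta_n).
\end{equation}
\begin{enumerate}
\item Let $0<\delta\leq1$. If \eqref{e:cone} holds for an index $n$ with
$\ve_n\leq\delta(1-\theta)/4$ and $\beta_n<\delta\alpha_n$, then
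$\beta_{n+1}<\delta\alpha_{n+1}$ and $\alpha_{n+1}\geq(1-2\ve_n)\alpha_n$.
\item Let \eqref{e:cone} hold for all large $n$, with $\ve_n\to0$. If
$\beta_n<\alpha_n$ for infinitely many $n$, then eventually $\alpha_n>0$, and
\begin{equation}\label{e:slow}
\beta_n/\alpha_n\to0\qquad\text{and}\qquad\alpha_{n+1}/\alpha_n\to1 .
\end{equation}
Otherwise $\alpha_n+\beta_n\to0$ linearly.
\end{enumerate}
\end{fact}

As in \cite{BDNP}, rates will come from summing the increments of a power. If
$\alpha_n>0$, $\alpha_{n+1}/\alpha_n\to1$ and $q>0$, the mean value theorem gives
\begin{equation}\label{e:mvt}
\alpha_{n+1}^{-q}-\alpha_n^{-q}
=\Big(\frac q2+o(1)\Big)\frac{\alpha_n^2-\alpha_{n+1}^2}{\alpha_n^{q+2}} .
\end{equation}

\begin{proposition}[projection onto the epigraph]\label{p:epi}
For the tangent problem the following hold.
\begin{enumerate}
\item If $f(x_n)\to0$, then $x_n\to0$. For $x$ in a bounded set and
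$x^*\in\partial f(x)$,
\[
f(x)\asymp\scal{x^*}{x}\asymp\|x\|^p\qquad\text{and}\qquad
\|x^*\|\asymp\|x\|^{p-1}.
\]
\item Let $(x,s)=P_B(u,h)$. Then $(u,h)-(x,s)=(v,-r)$, where
\[
s=\max\{h,f(x)\},\qquad r=(f(x)-h)_+,\qquad v=rx^*,\quad x^*\in\partial f(x).
\]
Moreover, $\|x\|\leq\|u\|$, $\|v\|\leq\|u\|$ and $rf(x)\leq\|u\|^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): By convexity, $f$ is continuous, coercive and zero only at $0$. Hence
$f(x)\asymp\|x\|^p$ on bounded sets, and $\partial f(0)=\{0\}$. Now use
\[
f(x)\leq\scal{x^*}{x}\leq\|x^*\|\,\|x\|\leq\max_{\|d\|=\|x\|}f(x+d).
\]
(ii): The normal cone of $B$ at $(x,s)$ consists of the vectors $r(x^*,-1)$ with
$r\geq0$, $x^*\in\partial f(x)$ and $r(s-f(x))=0$. This gives the formulas. Finally,
$\|u\|^2=\|x\|^2+\|v\|^2+2\scal{v}{x}$ and $\scal{v}{x}\geq rf(x)\geq0$.
\end{proof}

\section{Best case estimates}\label{s:best}

In this section,
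\begin{equation*}
\boxed{\text{the method \eqref{e:method} is admissible, and $N$ is arbitrary.}}
\end{equation*}
Applying it with $A=B=\RR$ shows that $M^n$ converges to some $M^\infty$, and that
there is a row vector $\ell$ with
\begin{equation}\label{e:ell}
DM^\infty=\one\ell,\qquad \ell M=\ell,\qquad \ell e=1 .
\end{equation}

Call the method \emph{stable} if, on the tangent problem, $\sup_n\|z_n\|\to0$ as
$z_0\to0$. This holds if the iteration is quasi-nonexpansive in some norm. Call it
\emph{shadow-free} if all its orbits tend to $0$ for $A=\{0\}$ and $B=\RR_+$ in
$\RR$. This holds if the stored vectors themselves converge to solutions. It also
holds for the cyclic Douglas--Rachford scheme of \cite{BT}. It fails for DRA, whose
fixed point set is then $\RR_+$.

\begin{theorem}[limits on the speed]\label{t:best}
Let the method be stable. Suppose that either
\begin{enumerate}
\item $p>2$ and $q=p-2$; or
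\item the method is shadow-free and $q=2p-2$.
\end{enumerate}
Then there is an open set of starting states for the tangent problem, containing
$e(x_0,0)$ for all sufficiently small $x_0\neq0$, on which
\[
\varliminf_{n\to\infty}n^{1/q}\|y_n^i\|>0\qquad(i=1,\dots,N).
\]
\end{theorem}
\begin{proof}
Write $z_n=(t_n,w_n)\in Y^m\times\RR^m$, and let $x_n^i$ and $v_n^i$ be the
$Y$-components of $y_n^i$ and $g_n^i$. If $S_i=A$, then $v_n^i=0$. If $S_i=B$, then
$v_n^i\in r_n^i\,\partial f(x_n^i)$ as in Proposition~\ref{p:epi}. With
$\Pi=I-M^\infty$,
\begin{equation}\label{e:hor}
\begin{gathered}
\ell t_{n+1}=\ell t_n-\ell Kv_n,\qquad \Pi t_{n+1}=M\Pi t_n-\Pi Kv_n,\\
x_n=\one\ell t_n+D\Pi t_n-(I+L)v_n .
\end{gathered}
\end{equation}
Let $V$ be a Lyapunov function for $M$ on $\Pi Y^m$, and set
$\alpha_n=\|\ell t_n\|$ and $\beta_n=V(\Pi t_n)$. Proposition~\ref{p:epi}(ii) and
induction on $i$ give $\|x_n^i\|+\|v_n^i\|\leq C(\alpha_n+\beta_n)$. Fix
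$\delta\in\left]0,1\right]$ so small that $\beta_n+\|v_n\|\leq2\delta\alpha_n$
implies $\|x_n^i\|\geq\alpha_n/2$ for all $i$. By stability, restricting $\|z_0\|$
makes $\alpha_n$, $\beta_n$ and $r_n^i$ as small as we wish, uniformly in $n$. We do
so without further mention.

It suffices to prove that
\begin{equation}\label{e:goal}
\beta_n<\delta\alpha_n\quad\text{and}\quad\|v_n\|\leq C\alpha_n^{q+1}
\qquad\text{for all }n.
\end{equation}
Indeed, then $\alpha_{n+1}\geq\alpha_n(1-C\alpha_n^q)$, so
$\alpha_{n+1}^{-q}\leq\alpha_n^{-q}+C$, while $\|y_n^i\|\geq\alpha_n/2$.

(i): By Proposition~\ref{p:epi}(i), $\|v_n\|\leq C(\alpha_n+\beta_n)^{p-1}$. So
\eqref{e:hor} yields \eqref{e:cone} with $\ve_n=C(\alpha_n+\beta_n)^{p-2}$. If
$\beta_0<\delta\alpha_0$, Fact~\ref{f:cone}(i) gives \eqref{e:goal}.

(ii): Let $F\colon\RR^m\to\RR^m$ be one iteration for $A=\{0\}$ and $B=\RR_+$. It has
a Lyapunov function $W$. The passage from $w_n$ to $w_{n+1}$ differs from $F$ only
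in that $\max\{h,0\}$ is replaced by $\max\{h,f(x_n^i)\}$ whenever $S_i=B$. Hence, if
$\beta_n<\delta\alpha_n$, then
\[
W(w_{n+1})\leq\theta W(w_n)+C_1\alpha_n^p\qquad\text{and}\qquad
r_n^i\leq C\big(W(w_n)+\alpha_n^p\big)
\]
for a fixed $C_1>0$. Put $\Gamma=4C_1/(1-\theta)$, and suppose that
\begin{equation}\label{e:inv}
\beta_n<\delta\alpha_n\qquad\text{and}\qquad W(w_n)<\Gamma\alpha_n^p .
\end{equation}
Then $\|v_n\|\leq C\alpha_n^{2p-1}$, so \eqref{e:cone} holds with
$\ve_n=C\alpha_n^{2p-2}$. By Fact~\ref{f:cone}(i), $\beta_{n+1}<\delta\alpha_{n+1}$
and
\[
W(w_{n+1})<\tfrac{1+3\theta}{4}\,\Gamma\alpha_n^p
\leq(1-2\ve_n)^p\,\Gamma\alpha_n^p\leq\Gamma\alpha_{n+1}^p .
\]
Thus \eqref{e:inv} propagates from $n=0$, and \eqref{e:goal} follows.

The conditions imposed on $z_0$ are open. They hold for $z_0=e(x_0,0)$ with small
$x_0\neq0$, because then $\alpha_0=\|x_0\|$, $\beta_0=0$ and $w_0=0$.
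\end{proof}

\section{Frugal methods}\label{s:frugal}

From now on,
\begin{equation*}
\boxed{\text{the method \eqref{e:method} is admissible and frugal.}}
\end{equation*}
We label the two components of $u_n$ and $g_n$ by $A$ and $B$. If $A=X$, then
$g_n^A=0$. If $A=\{0\}$, then $g_n^A=u_n^A$. In both cases $g_n^A$ can be eliminated
from \eqref{e:method}, which leaves
\begin{equation}\label{e:two}
u_n^B=c_jz_n,\qquad b_n=u_n^B-g_n^B,\qquad z_{n+1}=M_jz_n-k_jg_n^B ,
\end{equation}
with $j=1$ for $A=X$ and $j=0$ for $A=\{0\}$. Here $M_j$ is a matrix, $k_j$ a column
and $c_j$ a row. If $A$ is any linear subspace, the components in $A$ obey system
$1$, and those in $A^\perp$ obey system $0$.

The $M_j$-invariant subspace $\bigcap_{n\geq0}\ker(c_jM_j^n)$ has no influence on
$u_n^B$. We pass to the quotient of system $j$ by this subspace and keep the
notation. (For $j=0$ the quotient may be trivial.) The quotient maps are surjective,
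so a nonempty open set of reduced states comes from a nonempty open set of states.
After this reduction,
\begin{equation}\label{e:obs}
\text{no complex eigenvector of $M_j-\tau k_jc_j$ lies in $\ker c_j$}
\qquad(\tau\in\RR).
\end{equation}
In particular, all eigenspaces of these matrices are one-dimensional.

Put $Q_j=M_j-k_jc_j$. Taking $B=\RR$ and $B=\{0\}$ in $X=\RR$ shows that the powers
of $M_j$ and of $Q_j$ converge. By \eqref{e:ell} and \eqref{e:obs}, we have
$M_1^\infty=e\ell$ and $c_1e=1$. For $A=\{0\}$ and $B=\RR$ we have $b_n\to0$. Hence
$c_0M_0^\infty=0$, and $M_0^\infty=0$ by \eqref{e:obs}. We may therefore define
\begin{equation}\label{e:invariants}
\boxed{\eta=\ell k_1,\qquad\lambda=c_0(I-M_0)^{-1},\qquad\kappa=1+\lambda k_0 .}
\end{equation}

\begin{proposition}[consequences of admissibility]\label{p:struct}\
\begin{enumerate}
\item $\eta\geq0$ and $\kappa\geq0$.
\item If $\eta=0$, then $\kappa=0$. Moreover, $Q_1^\infty=e'\ell$ for a vector $e'$
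with $\ell e'=1$ and $\mu:=c_1e'\neq0$.
\item If $\kappa=0$, put $\omega=(I-M_0)^{-1}k_0$. Then $c_0\omega=-1$,
$Q_0\omega=\omega$, and $Q_0^\infty=-\nu\omega\lambda$ with $\nu>0$.
\item If $\eta>0$, then $M_1-\tau k_1c_1$ has spectral radius less than $1$ for every
$\tau\in\left]0,1\right]$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): For $0\leq\tau<1$, let
\[
H_j(\tau)=1+\tau c_j(I-\tau M_j)^{-1}k_j=\frac{\det(I-\tau Q_j)}{\det(I-\tau M_j)} .
\]
Neither determinant vanishes on $\left[0,1\right[$, so $H_j>0$ there. As
$\tau\uparrow1$, we have $H_0(\tau)\to\kappa$ and
$(1-\tau)H_1(\tau)\to c_1M_1^\infty k_1=\eta$.

(ii): Run the method from $z_0=0$ on the lines $A=\RR\times\{0\}$ and
$B=\{(x,s)\mid x+s=1\}$. In the limit, $b=(1,0)$ and $g^B=(\gamma,\gamma)$ for some
$\gamma\in\RR$. The limit states $t$ and $w$ of systems $1$ and $0$ satisfy
\[
t=M_1t-k_1\gamma,\quad 1=c_1t-\gamma,\qquad w=M_0w-k_0\gamma,\quad 0=c_0w-\gamma .
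\]
Since $\eta=0$, system $1$ conserves $\ell$, so $\ell t=0$. If $\gamma=0$, then
$t=M_1^\infty t=0$, contradicting the second equation. So $\gamma\neq0$. The last two
equations give $\kappa\gamma=0$, whence $\kappa=0$. Next, $\ell Q_1=\ell$, so
$Q_1^\infty$ is a nonzero projection with $\ell Q_1^\infty=\ell$. The remaining claims
follow from \eqref{e:obs}.

(iii): We have $c_0\omega=\lambda k_0=-1$, which gives $Q_0\omega=\omega$ and
$\lambda Q_0=\lambda$. The projection $Q_0^\infty$ has rank one by \eqref{e:obs}.
Hence $\lambda\omega\neq0$ and $Q_0^\infty=\omega\lambda/(\lambda\omega)$. Finally,
$\lambda\omega=H_0'(1)\leq0$, because $H_0>0=H_0(1)$ on $\left[0,1\right[$.

(iv): Suppose that $(M_1-\tau k_1c_1)t=\zeta t$ with $t\neq0$ and $|\zeta|=1$. By
\eqref{e:obs}, $c_1t\neq0$. If $\zeta=1$, applying $\ell$ gives $\tau\eta\,c_1t=0$,
which is impossible. Since the powers of $Q_1$ converge, this settles the case
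$\tau=1$. If $\tau<1$, scale $t$ so that $c_1t=1/(1-\tau)$. Take
$A=X=\mathbb C=\RR^2$, and let $B$ be the closed unit disc. Then $\zeta^nt$ is an
orbit of system $1$, with $b_n=\zeta^n$ and $g_n^B=\tau u_n^B$. It must converge, so
$\zeta=1$, which we have excluded. Thus the spectral radius never equals $1$ on
$\left]0,1\right]$. By continuity it is less than $1$ throughout.
\end{proof}

By (i) and (ii), exactly one of the following cases occurs.

\begin{definition}[types]
The method is of \emph{MAP type} if $\eta>0$ and $\kappa>0$, of \emph{DRA type} if
$\eta>0$ and $\kappa=0$, and of \emph{Dykstra type} if $\eta=\kappa=0$.
\end{definition}

\begin{example}[some known methods]
Let $0<\tau<1$ and $0<\tau_A,\tau_B\leq2$. Write $T$ for the DRA operator, and
$P^{\sigma}=(1-\sigma)\Id+\sigma P$. Reading off \eqref{e:two} gives the following
values.
\begin{center}
\begin{tabular}{@{}l|cc@{}}\toprule
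method & $\eta$ & $\kappa$\\ \midrule
MAP & $1$ & $1$\\
DRA & $1$ & $0$\\
$(1-\tau)\Id+\tau P_B^{\tau_B}P_A^{\tau_A}$ & $\tau\tau_B$
 & $(\tau_A+\tau_B-\tau_A\tau_B)/\tau_A$\\
$\tau T+(1-\tau)P_A$, see \cite{Luke} & $\tau$ & $1-\tau$\\
Chambolle--Pock \cite{CP}, step sizes with product $\tau$ & $\tau$ & $0$\\
Dykstra \cite{BD} & $0$ & $0$\\ \bottomrule
\end{tabular}
\end{center}
Dykstra's algorithm can be written with state $(\xi,d)$ as
\[
a=P_A(\xi-d),\qquad b=P_B(a+d),\qquad(\xi,d)\mapsto(\xi,\,d+a-b).
\]
The update of $d$ is a composition of two firmly nonexpansive maps. It has a fixed
point whenever the normal cones satisfy $N_{A\cap B}=N_A+N_B$, and $a=b$ at every
fixed point. So this method is admissible, and all three types occur.
\end{example}

We now characterize the DRA type without reference to the coefficients. The next
notion is a weighted form of Ryu's fixed-point encodings \cite{Ryu}. It concerns
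fixed points only, not convergence.

\begin{definition}[splitting method]\label{d:split}
Replace $P_A$ and $P_B$ in \eqref{e:method} by the resolvents of maximally monotone
operators $\mathcal A$ and $\mathcal B$. We have a \emph{splitting method} if there
is $\gamma>0$ such that, for all $\mathcal A$ and $\mathcal B$, the pairs $(a,b)$
computed at fixed points are exactly the pairs $(x,x)$ with
$0\in\mathcal Ax+\gamma\mathcal Bx$.
\end{definition}

\begin{theorem}[meaning of the types]\
\begin{enumerate}
\item The method is of DRA type if and only if it is a splitting method.
\item If it has a bounded orbit for some disjoint $A$ and $B$, then it is of MAP type.
\end{enumerate}
\end{theorem}
\begin{proof}
Call $(a,b,g^A,g^B)$ \emph{steady} if, together with some unreduced state $z$, it
solves the linear equations $z=Mz-Kg$ and $y=Dz-(I+L)g$. The tuple $(x,x,0,0)$ is
steady, with $z=ex$. We claim that every steady tuple satisfies
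\begin{equation}\label{e:steady}
a-b=\kappa g^B\qquad\text{and}\qquad\eta'g^A+\eta g^B=0 ,
\end{equation}
where $\eta'\geq0$ is the value of $\eta$ for the method with the names $A$ and $B$
interchanged. The second identity is $\ell Kg=0$. For the first, subtract
$(a,a,0,0)$. The result solves system $0$, so $w=M_0w-k_0g^B$ and
$b-a=c_0w-g^B=-\kappa g^B$.

(i): The fixed points in Definition~\ref{d:split} correspond to the steady tuples
with $g^A\in\mathcal Aa$ and $g^B\in\mathcal Bb$.

Let the method be of DRA type. Run it with $A=B=\{0\}$ in $\RR$ from a state
representing $-\omega$. Then $g_n^B=1$ for all $n$, so the limit is a steady tuple
$(0,0,-\gamma,1)$. By \eqref{e:steady}, $\eta'\gamma=\eta>0$, so $\eta'>0$ and
$\gamma>0$. By linearity and \eqref{e:steady}, the steady tuples are exactly the
tuples $(x,x,-\gamma g,g)$. This is the splitting property.

Conversely, consider a splitting method and let $X=\RR$. The constant operators
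$\mathcal A\equiv-\gamma$ and $\mathcal B\equiv1$ give a steady tuple with $a=b$ and
$g^B=1$. So $\kappa=0$. Suppose that $\eta=0$. Running the method with $A=\RR$ and
$B=\{0\}$ from a state representing $e'/\mu$ gives, in the limit, the steady tuple
$(0,0,0,1)$. It yields a fixed point for $\mathcal A\equiv0$ and $\mathcal B\equiv1$,
although $\mathcal A+\gamma\mathcal B$ has no zero. Hence $\eta>0$.

(ii): A cluster point of the Ces\`aro means of $(z_n,y_n,g_n)$ gives a steady tuple
with $a\in A$ and $b\in B$. Since $a\neq b$, \eqref{e:steady} shows that
$\kappa\neq0$.
\end{proof}

\subsection*{The equations for the tangent problem}

From now on, the method is applied to \eqref{e:problem}. Let $t_n$ and $w_n$ be the
reduced states of systems $1$ and $0$. Their entries lie in $Y$ and in $\RR$,
respectively. Following Proposition~\ref{p:epi}, write $b_n=(x_n,s_n)$ and
$g_n^B=(v_n,-r_n)$, where $v_n=r_nx_n^*$ and $x_n^*\in\partial f(x_n)$. Then
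\begin{align}
x_n&=c_1t_n-v_n,& t_{n+1}&=M_1t_n-k_1v_n=Q_1t_n+k_1x_n,\label{e:t}\\
s_n&=c_0w_n+r_n,& w_{n+1}&=M_0w_n+k_0r_n=Q_0w_n+k_0s_n,\label{e:w}
\end{align}
and
\begin{equation}\label{e:compl}
r_n=(f(x_n)-c_0w_n)_+,\qquad s_n\geq f(x_n),\text{ with equality if }r_n>0 .
\end{equation}
Since $\lambda M_0=\lambda-c_0$, \eqref{e:w} yields
\begin{equation}\label{e:balance}
\lambda w_{n+1}-\lambda w_n=\kappa r_n-s_n .
\end{equation}

Put $\xi_n=\ell t_n$, $\alpha_n=\|\xi_n\|$ and $\tilde t_n=t_n-e\xi_n$. Let $V$ be a
Lyapunov function for $M_1$ on $\ker\ell$. By \eqref{e:t},
\begin{equation}\label{e:xi}
\xi_{n+1}=\xi_n-\eta v_n,\qquad
V(\tilde t_{n+1})\leq\theta V(\tilde t_n)+C\|v_n\|,\qquad
x_n=\xi_n+c_1\tilde t_n-v_n .
\end{equation}

If $\kappa=0$, put $\rho_n=-\nu\lambda w_n$, so that
$w_n-\rho_n\omega=(I-Q_0^\infty)w_n$. Let $\sigma_n$ be the value at this vector of a
Lyapunov function for $Q_0$ on $\ker\lambda$. By \eqref{e:w} and \eqref{e:balance},
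there is a fixed $C_1>0$ with
\begin{equation}\label{e:rho}
\begin{gathered}
\rho_{n+1}=\rho_n+\nu s_n,\qquad\sigma_{n+1}\leq\theta\sigma_n+C_1s_n,\\
|r_n-s_n-\rho_n|=|c_0w_n+\rho_n|\leq C\sigma_n .
\end{gathered}
\end{equation}

\begin{remark}[where the three types come from]
By \eqref{e:xi}, $\xi_n$ takes subgradient steps for $f$ with step size $\eta r_n$.
If $\kappa>0$, then \eqref{e:balance} ties $r_n$ to the height $s_n$, so the step
sizes vanish. If $\kappa=0$, then $r_n$ accumulates the heights instead. If also
$\eta=0$, then $\xi_n$ cannot move, and $x_n$ approaches $0$ only through the growth
of $r_n$. The next three sections make this precise.
\end{remark}

\begin{proposition}[descent]\label{p:descent}
Let $\eta>0$. There is $\delta_0\in\left]0,1\right]$ such that the following holds. If
$0<\alpha_n\leq\delta_0$ and $\|\tilde t_n\|+\|v_n\|\leq\delta\alpha_n$ with
$\delta\leq\delta_0$, then $\|x_n-\xi_n\|\leq C\delta\alpha_n\leq\alpha_n/2$ and
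\[
\alpha_n^2-\alpha_{n+1}^2=2\eta\big(1+O(\delta)\big)r_n\scal{x_n^*}{x_n}
\geq\eta r_nf(x_n).
\]
\end{proposition}
\begin{proof}
The first claim follows from \eqref{e:xi}. So does the identity
$\alpha_n^2-\alpha_{n+1}^2=2\eta r_n\scal{x_n^*}{\xi_n-\frac\eta2v_n}$. Here
$\xi_n-\frac\eta2v_n=x_n+O(\delta\|x_n\|)$, and
$\|x_n^*\|\,\|x_n\|\leq C\scal{x_n^*}{x_n}$ by Proposition~\ref{p:epi}(i). Finally,
$\scal{x_n^*}{x_n}\geq f(x_n)$.
\end{proof}

\section{Methods of MAP type}\label{s:map}

In this section,
\begin{equation*}
\boxed{\eta>0\quad\text{and}\quad\kappa>0 .}
\end{equation*}

\begin{theorem}[MAP type]\label{t:map}
If $x_n\to0$, then either $b_n\to0$ linearly or
\begin{equation}\label{e:maprate}
\|b_n\|\asymp n^{-1/(2p-2)} .
\end{equation}
There is a nonempty open set of starting states for which \eqref{e:maprate} holds.
\end{theorem}
\begin{proof}
The map $Fw=M_0w+k_0(-c_0w)_+$ is system $0$ for $A=\{0\}$ and $B=\RR_+$. By
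admissibility, each of its orbits converges, and $s=0$ in the limit. Then $r=0$ by
\eqref{e:balance}. So the limit is fixed by $M_0$ and therefore equals $0$. Let $W$
be a Lyapunov function for $F$, and write $\varphi_n=f(x_n)$. By \eqref{e:w} and
\eqref{e:compl},
\begin{equation}\label{e:W}
W(w_{n+1})\leq\theta W(w_n)+C\varphi_n\qquad\text{and}\qquad
r_n+s_n\leq C\big(\varphi_n+W(w_n)\big).
\end{equation}
Put $\beta_n=V(\tilde t_n)+W(w_n)$. Then
$\|x_n\|\leq\|c_1t_n\|\leq C(\alpha_n+\beta_n)$. If $\|x_n\|\leq1$,
Proposition~\ref{p:epi}(i) and \eqref{e:W} give
\begin{equation}\label{e:small}
\varphi_n+\|v_n\|\leq C\|x_n\|^{p-1}(\alpha_n+\beta_n).
\end{equation}
By \eqref{e:xi} and \eqref{e:W}, the inequalities \eqref{e:cone} then hold with
$\ve_n=C\|x_n\|^{p-1}$.

\emph{The rate.} Let $x_n\to0$ and apply Fact~\ref{f:cone}(ii). If
$\alpha_n+\beta_n\to0$ linearly, then so does $b_n$. Otherwise \eqref{e:slow} holds,
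and $\|v_n\|=o(\alpha_n)$ by \eqref{e:small}. Thus both $x_n$ and $x_{n+1}$ equal
$\xi_n+o(\alpha_n)$. The bound on the subgradients of $f$ gives
$\varphi_{n+1}-\varphi_n=o(\alpha_n^p)$, that is, $\varphi_{n+1}/\varphi_n\to1$. Now
\eqref{e:W} shows that $w_n$, $r_n$ and $s_n$ are $O(\varphi_n)$. In particular,
$\|b_n\|/\alpha_n\to1$. Dividing \eqref{e:balance} by $\varphi_n$, we obtain
\begin{equation}\label{e:avg}
\kappa\frac{r_n}{\varphi_n}=\frac{s_n}{\varphi_n}
+\Big(\frac{\lambda w_{n+1}}{\varphi_{n+1}}-\frac{\lambda w_n}{\varphi_n}\Big)+o(1).
\end{equation}
The terms in parentheses have bounded partial sums, and $1\leq s_n/\varphi_n\leq C$.
Hence the partial sums of $r_n/\varphi_n$ are $\asymp n$. By \eqref{e:mvt} and
Proposition~\ref{p:descent},
\begin{equation}\label{e:mapinc}
\alpha_{n+1}^{2-2p}-\alpha_n^{2-2p}
=\big((2p-2)\eta+o(1)\big)\,\frac{\varphi_n\scal{x_n^*}{x_n}}{\alpha_n^{2p}}\cdot
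\frac{r_n}{\varphi_n}\asymp\frac{r_n}{\varphi_n}.
\end{equation}
Summing gives \eqref{e:maprate}.

\emph{The open set.} Let $\delta=\delta_0/2$, and start with $\beta_0<\delta\alpha_0$
and $\alpha_0$ small. Suppose that $\beta_n<\delta\alpha_n$ and
$\alpha_n\leq\alpha_0$. Then $\ve_n\leq C\alpha_0^{p-1}$, and
$\|v_n\|\leq\delta\alpha_n$ by \eqref{e:small}. Fact~\ref{f:cone}(i) and
Proposition~\ref{p:descent} give
\[
\beta_{n+1}<\delta\alpha_{n+1}\qquad\text{and}\qquad
\alpha_{n+1}^2\leq\alpha_n^2-\eta r_n\varphi_n .
\]
By induction these inequalities hold for all $n$. If $\inf_n\alpha_n>0$, then
$\inf_n\varphi_n>0$, so $r_n\to0$. By \eqref{e:w}, this forces $w_n\to0$ and
$s_n\to0$, contradicting $s_n\geq\varphi_n$. Hence $\alpha_n\to0$ and $x_n\to0$.
Since $\beta_n<\alpha_n$ for all $n$, we are in the case \eqref{e:slow}.
\end{proof}

\begin{example}[$\frac1p\|x\|^p$]
Let $f=\|\cdot\|^p/p$. Suppose that \eqref{e:maprate} holds and that eventually
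$u_n^B\notin B$. Then $s_n=\varphi_n$ for large $n$, and
\eqref{e:avg}--\eqref{e:mapinc} give
\[
n^{1/(2p-2)}\|b_n\|\to\Big(\frac{p\kappa}{(2p-2)\eta}\Big)^{1/(2p-2)} .
\]
For $\eta=\kappa=1$ this is the constant found in \cite{BDNP}.
\end{example}

\section{Methods of DRA type}\label{s:dra}

In this section,
\begin{equation*}
\boxed{\eta>0\quad\text{and}\quad\kappa=0 .}
\end{equation*}

\begin{proposition}[contraction when $p\leq2$]\label{p:contr}
Let $p\leq2$ and $\bar r>0$. There are $\delta>0$, $\hat\theta<1$ and a function
$\hat V\asymp\|\cdot\|$ such that $\hat V(t_{n+1})\leq\hat\theta\,\hat V(t_n)$ whenever
$|r_n-\bar r|\leq\delta$ and $\|t_n\|\leq\delta$.
\end{proposition}
\begin{proof}
By Fact~\ref{f:lyap}, it suffices to find a linear map $F$ of spectral radius less
than $1$ such that $t_{n+1}=Ft_n+o(\|t_n\|)$, uniformly as $\delta\to0$.

Let $p<2$. Then $\|x_n\|^{p-1}\leq C\|v_n\|\leq C\|t_n\|$, so $x_n=o(\|t_n\|)$. By
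\eqref{e:t} and Proposition~\ref{p:struct}(iv), we may take $F=Q_1$.

Let $p=2$. The Hessian $H=\nabla^2f(0)$ is positive definite, and
$v_n=\bar rHx_n+o(\|x_n\|)$. Since $x_n+v_n=c_1t_n$, we get
$v_n=Gc_1t_n+o(\|t_n\|)$, where $G=\bar rH(\Id+\bar rH)^{-1}$. Take
$Ft=M_1t-k_1Gc_1t$. In an eigenbasis of $H$, this map is block diagonal with blocks
$M_1-\tau k_1c_1$, where $0<\tau<1$. So Proposition~\ref{p:struct}(iv) applies again.
\end{proof}

\begin{theorem}[DRA type]\label{t:dra}
Suppose that $(r_n)$ is bounded, as it is for every bounded orbit. Then $b_n\to0$,
and $r_n$ converges to some $r_\infty\geq0$. Moreover:
\begin{enumerate}
\item If $r_\infty=0$ or $p\leq2$, then $b_n\to0$ linearly.
\item If $r_\infty>0$ and $p>2$, then either $b_n\to0$ linearly or
\begin{equation}\label{e:drarate}
\|b_n\|\asymp n^{-1/(p-2)} .
\end{equation}
\end{enumerate}
There is a nonempty open set of starting states for which $(r_n)$ is bounded,
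$r_\infty>0$ and, if $p>2$, \eqref{e:drarate} holds.
\end{theorem}
\begin{proof}
Since $M_0^\infty=0$, \eqref{e:w} shows that $(w_n)$ is bounded, and hence so is
$(\rho_n)$. By \eqref{e:rho}, $\sum_ns_n<\infty$ and $\sigma_n\to0$, and $r_n$ and
$\rho_n$ have a common limit $r_\infty$. Since $f(x_n)\leq s_n$, we get $b_n\to0$.

\emph{The case $r_\infty=0$.} Here $R_n:=\sum_{j\geq n}s_j=-\rho_n/\nu$. Since
$r_n\geq0$, \eqref{e:rho} gives $\nu R_n\leq s_n+C\sigma_n$. Therefore
$E_n=\sigma_n+(C_1+1)R_n$ satisfies
\[
E_n\leq C(\sigma_n+s_n)\qquad\text{and}\qquad
E_{n+1}\leq E_n-(1-\theta)\sigma_n-s_n .
\]
So $E_n\to0$ linearly. The same follows for $s_n$, and then for $x_n$.

\emph{The case $r_\infty>0$.} Eventually $s_n=f(x_n)$, so it is enough to estimate
$x_n$. If $p\leq2$, then $t_n\to0$ by \eqref{e:t} and
Proposition~\ref{p:struct}(iv). Proposition~\ref{p:contr} then gives linear
convergence.

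Let $p>2$, and put $\beta_n=V(\tilde t_n)$. As long as $r_n$ and $x_n$ are bounded,
\begin{equation}\label{e:drasmall}
\|v_n\|\leq C\|x_n\|^{p-2}(\alpha_n+\beta_n),
\end{equation}
so \eqref{e:xi} yields \eqref{e:cone} with $\ve_n=C\|x_n\|^{p-2}$. By
Fact~\ref{f:cone}(ii), either $x_n\to0$ linearly or \eqref{e:slow} holds. In the
latter case $\|x_n\|/\alpha_n\to1$, and \eqref{e:mvt} and
Proposition~\ref{p:descent} give
\begin{equation}\label{e:drainc}
\alpha_{n+1}^{2-p}-\alpha_n^{2-p}
=\big((p-2)\eta r_\infty+o(1)\big)\frac{\scal{x_n^*}{x_n}}{\alpha_n^p}\asymp1 .
\end{equation}
Summing gives \eqref{e:drarate}.

\emph{The open set.} If $p\leq2$, take $\delta\leq1/2$ from
Proposition~\ref{p:contr} with $\bar r=1$. If $p>2$, take $\delta=\delta_0/2$. For
small $\ve>0$, consider the starting states with
\[
|\rho_0-1|<\ve,\qquad\sigma_0<\ve,\qquad\|t_0\|<\ve,\qquad
\text{and, if $p>2$,}\quad\beta_0<\delta\alpha_0 .
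\]
We show by induction that $|r_n-1|\leq\delta$ for all $n$. Suppose that this holds
for all indices $j<n$, so that $s_j=f(x_j)$ for these $j$. If $p\leq2$,
Proposition~\ref{p:contr} gives $\|t_j\|\leq C\ve\hat\theta^j$ for $j\leq n$. If
$p>2$, then \eqref{e:drasmall}, Fact~\ref{f:cone}(i) and
Proposition~\ref{p:descent} give, successively for $j<n$,
\[
\beta_{j+1}<\delta\alpha_{j+1}\qquad\text{and}\qquad
\alpha_{j+1}^2\leq\alpha_j^2-\tfrac\eta2f(x_j).
\]
In both cases $\sum_{j\leq n}f(x_j)\leq C\ve$, with $C$ independent of $n$ and
$\ve$. By \eqref{e:rho}, $|\rho_n-1|+\sigma_n\leq C\ve$, and hence
$|c_0w_n+1|\leq C\ve$. Now \eqref{e:compl} gives $|r_n-1|\leq C\ve\leq\delta$, which
completes the induction. If $p>2$, then $\beta_n<\alpha_n$ for all $n$, so we are in
the case \eqref{e:slow}.
\end{proof}

\begin{example}[$\frac1p\|x\|^p$, where $p>2$]
If $f=\|\cdot\|^p/p$ and \eqref{e:drarate} holds, then \eqref{e:drainc} gives
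\[
n^{1/(p-2)}\|b_n\|\to\big((p-2)\eta r_\infty\big)^{-1/(p-2)} .
\]
For $\eta=1$ this is again the constant of \cite{BDNP}.
\end{example}

\begin{remark}[unbounded orbits]
We do not know whether $(r_n)$ can be unbounded for an admissible method of DRA
type. Such an orbit would be slower, not faster. Indeed, if $b_n\to0$, then
\eqref{e:rho} gives $\sum_ns_n=\infty$ and $r_n\to\infty$. Hence
$\sum_n\|x_n\|^p=\infty$, which excludes both linear convergence and, for $p>2$, the
bound $O(n^{-1/(p-2)})$.
\end{remark}

\section{Methods of Dykstra type}\label{s:dyk}

In this section,
\begin{equation*}
\boxed{\eta=0\quad\text{and}\quad\kappa=0 .}
\end{equation*}
By \eqref{e:xi}, $\xi_n=\xi$ is constant. Since $\ell e=1$, the starting states with
$\xi=0$ form a proper linear subspace. By \eqref{e:t} and
Proposition~\ref{p:struct}(ii),
\begin{equation}\label{e:dyk}
t_{n+1}-e'\xi=Q_1(t_n-e'\xi)+k_1x_n .
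\end{equation}
This recursion takes place in $\ker\ell$, where $Q_1$ has spectral radius less
than $1$.

\begin{theorem}[Dykstra type]\label{t:dyk}
If $\xi\neq0$ and $b_n\to0$, then
\[
\|b_n\|\asymp n^{-1/(2p-1)}\qquad\text{and}\qquad r_n\asymp n^{(p-1)/(2p-1)} .
\]
In particular, the orbit is unbounded. Both hypotheses hold on a nonempty open set of
starting states.
\end{theorem}
\begin{proof}
\emph{The rate.} By \eqref{e:dyk}, $t_n\to e'\xi$, so
$v_n=c_1t_n-x_n\to\mu\xi\neq0$. Hence $r_n\|x_n\|^{p-1}\asymp1$. Thus $r_n\to\infty$,
and eventually $s_n=f(x_n)$. By \eqref{e:rho}, $r_n-\rho_n\to0$ and
$\rho_{n+1}/\rho_n\to1$. With $q=(2p-1)/(p-1)$, we obtain
\begin{equation}\label{e:dykinc}
\rho_{n+1}^q-\rho_n^q=\big(q\nu+o(1)\big)\,r_n^{p/(p-1)}f(x_n)\asymp1 .
\end{equation}
So $r_n\asymp n^{1/q}$, and
$\|b_n\|\asymp\|x_n\|\asymp r_n^{-1/(p-1)}\asymp n^{-1/(2p-1)}$.

\emph{The open set.} Start with $\xi\neq0$, $\|t_0\|<1$, $\sigma_0<1$ and
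$\rho_0>R$, where $R$ is large. Suppose that $\|b_j\|\leq1$ for all $j<n$. By
\eqref{e:dyk} and \eqref{e:rho}, there is $C_2$, independent of $n$ and $R$, such
that $\|c_1t_n\|^2\leq C_2$ and $r_n\geq\rho_n-C_2\geq R-C_2>0$.
Proposition~\ref{p:epi}(ii) gives
\begin{equation}\label{e:last}
s_n=f(x_n)\leq\frac{C_2}{\rho_n-C_2}\leq\frac{C_2}{R-C_2}.
\end{equation}
For large $R$ this implies $\|b_n\|\leq1$. So \eqref{e:last} holds for all $n$. If
$\rho_n\to\infty$, it shows that $s_n\to0$. Otherwise $\sum_ns_n<\infty$ by
\eqref{e:rho}. In both cases $b_n\to0$.
\end{proof}

\begin{example}[$\frac1p\|x\|^p$]
If $f=\|\cdot\|^p/p$ in Theorem~\ref{t:dyk}, then $r_n\|x_n\|^{p-1}\to\|\mu\xi\|$, and
\eqref{e:dykinc} gives
\[
n^{1/(2p-1)}\|b_n\|\to\Big(\frac{p(p-1)\|\mu\xi\|}{(2p-1)\nu}\Big)^{1/(2p-1)} .
\]
For Dykstra's algorithm itself, $\mu=\nu=1$.
\end{example}

This completes the proof of Theorem~\ref{t:main}. We close with some comments on its
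scope. Admissibility assumes nothing about the tangent problem, and we have proved
convergence there only on an open set of starting states. If a frugal method is known
to solve every consistent problem with convergent orbits, then it cannot be of Dykstra
type, and Theorem~\ref{t:main}(i) describes all of its orbits.

Constant coefficients are essential for the lower bounds. The
circumcentered-reflection method chooses its coefficients adaptively, and it converges
linearly on \eqref{e:problem} from every point of $A$ when $f$ is differentiable
\cite[Corollary~4.4]{ABBIS}. We do not know the full list of exponents for stationary
methods with more than two projections per iteration. By Theorem~\ref{t:best}, the best
one that a stable method can have is that of DRA.

\appendix
\section{}\label{a:proofs}

\begin{proof}[Proof of Fact~\ref{f:lyap}]
The open sets $\{w\mid\|F^jw\|<1/2\}$, $j\geq1$, cover the unit sphere. By compactness
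and homogeneity, there is $J_0$ such that every $w$ satisfies $\|F^jw\|\leq\|w\|/2$ for
some $j\in\{1,\dots,J_0\}$. Iterating, and using the Lipschitz property between these
indices, we get $\|F^nw\|\leq C2^{-n/J_0}\|w\|$. Choose $J$ such that
$\|F^Jw\|\leq\|w\|/2$ for all $w$, and put $V(w)=\sum_{j=0}^{J-1}\|F^jw\|$. Then $V$ is
Lipschitz, $\|w\|\leq V(w)\leq C\|w\|$, and
\[
V(Fw)\leq V(w)-\tfrac12\|w\|\leq\big(1-\tfrac1{2C}\big)V(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Fact~\ref{f:cone}]
(i): We have $\alpha_{n+1}\geq(1-2\ve_n)\alpha_n$ and
$\beta_{n+1}<(\theta\delta+2\ve_n)\alpha_n$. The bound on $\ve_n$ gives
$\theta\delta+2\ve_n\leq\delta(1-2\ve_n)$.

(ii): Suppose that $\beta_n<\alpha_n$ infinitely often. By (i) with $\delta=1$, this
holds for all large $n$. Then $|\alpha_{n+1}/\alpha_n-1|\leq2\ve_n$, and
$q_n=\beta_n/\alpha_n<1$ satisfies $q_{n+1}\leq(\theta q_n+2\ve_n)/(1-2\ve_n)$. Hence
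$\varlimsup q_n\leq\theta\varlimsup q_n$, so $q_n\to0$. In the remaining case,
eventually $\alpha_n\leq\beta_n$ and $\beta_{n+1}\leq(\theta+2\ve_n)\beta_n$.
\end{proof}

\end{document}
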